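# Minimax Structure Learning of Ising Models with Byzantine Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the graph of an Ising model can be learned when $k$ unknown variables are Byzantine: an adversary who has seen the data chooses their values in every sample. Exact recovery is then impossible, so we count wrong edges. For width $\lambda$ and minimum edge weight $\beta$, we show that the minimax count has a phase transition at $\lambda=1$. At polynomial sample sizes it is $\Theta(k\beta^{-1})$ for $\lambda<1$ and $\tilde\Theta(k\beta^{-3/2})$ for $\lambda>1$, provided $k$ is not too small. Node-wise logistic regression can make $\Omega(k\beta^{-2})$ errors. We give a polynomial-time method, related to Wasserstein distributionally robust regression, that learns a separate ambiguity radius for each variable. It makes $O(k\beta^{-3/2})$ errors at every fixed width, uses logarithmically many samples, and does not need to know $k$.

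## 1 Introduction

An Ising model describes the joint law of $n$ binary variables by a weighted graph whose missing edges are conditional independencies. Structure learning asks for this graph from samples. On clean data the task is well understood. If the weights at each node have total magnitude at most $\lambda$ and each edge has magnitude at least $\beta$, polynomial-time algorithms recover the graph from $O_{\lambda,\beta}(\log n)$ samples (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017; Wu et al., 2019).

Robust versions of these results assume that every variable is recorded correctly in a good share of the samples. A compromised sensor or a dishonest participant violates this assumption, since it can falsify an entire column of the data. Bresler et al. (2013) showed that one unreliable variable can already make the graph unidentifiable. Subramanian et al. (2020) located the spurious edges that arise when each faulty variable is perturbed on its own. The quantitative question has, to our knowledge, remained open: *how many edges can $k$ colluding variables force a learner to get wrong, and can this number be attained efficiently?*

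Such variables do harm in two ways. They withhold their true values, which confounds their neighbors. They can also report functions of honest variables, which become dependent once a regression conditions on the report.

In this paper, we determine the minimax number of wrong edges for every fixed $\lambda\ne1$, up to logarithmic factors. The table summarizes the results, and Corollary 14 gives the parameter range.

| | $\lambda<1$ | $\lambda>1$ |
|---|---|---|
| Node-wise logistic regression, $\lambda\ge1/2$ (Proposition 4) | $\Omega(k\beta^{-2})$ | $\Omega(k\beta^{-2})$ |
| Our polynomial-time method (Theorem 9) | $O(k\beta^{-3/2})$ | $O(k\beta^{-3/2})$ |
| Minimax rate (Corollary 14) | $\Theta(k\beta^{-1})$ | $\tilde\Theta(k\beta^{-3/2})$ |

Our corruption model draws on the approach of Li and Ziebart (2023) to Bayesian network skeletons. They view corruption as transport on the discrete sample space, control the worst-case node-wise risk by a Lipschitz constant, and verify recovery conditions uniformly over the ambiguity set. Our method can be read in similar terms through the *sum* of the node-wise losses. Its Lipschitz constant is governed by the largest total weight that the regressions place on any one variable. Limiting this load couples the regressions, and the resulting multipliers act as per-variable ambiguity radii.

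### 1.1 Related Work

Corruption of a fraction of the samples is studied by Lindgren et al. (2018), Prasad et al. (2020) and Diakonikolas et al. (2021). Goel et al. (2019) treat independent erasures and flips. None of these models allows a fully adversarial column. Liu et al. (2021) allow one in Gaussian mean estimation and observe that, absent redundancy, it destroys that coordinate of the mean.

Gaitonde and Mossel (2024) learn from Glauber dynamics with adversarial nodes that act locally and randomly. There the recorded values are the ones honest nodes respond to, so the problem is different. Recovery with hidden variables is possible under conditions such as separated hidden nodes, large girth or ferromagnetism (Bresler et al., 2013; Anandkumar and Valluvan, 2013; Bresler et al., 2019). We assume none of these.

Distributionally robust optimization (DRO) was used for structure learning by Li et al. (2022) and Li and Ziebart (2023), with a single radius that shrinks with the sample size. Its link to regularization is developed in Xu et al. (2010), Shafieezadeh-Abadeh et al. (2019) and Cranko et al. (2021).

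We borrow several other tools. The radius update and its drift analysis come from network flow control (Low and Lapsley, 1999; Neely, 2010). Section 3.3 combines minimum distance estimation (Yatracos, 1985) with interaction screening (Vuffray et al., 2016). Our lower bound uses low-temperature blocks as single spins, as in Sly (2010), to imitate the Gaussian field of the Hubbard–Stratonovich transform.

## 2 Preliminaries

### 2.1 Notations

Write $[n]=\{1,\dots,n\}$ with $n\ge2$. A configuration $x\in\{\pm1\}^n$ has an extra coordinate $x_0=1$. A weight vector for node $r$ is $w=(w_0,\dots,w_n)$ with $w_r=0$, and $w_S$ is its restriction to $S$. We write $\triangle$ for symmetric difference and $t_+=\max(t,0)$. Logarithms are natural.

### 2.2 Structure Learning with Byzantine Variables

The true distribution is
$$\mathbb P(x)\propto\exp\Big(\sum_{1\le i<j\le n}W^*_{ij}x_ix_j+\sum_{i\in[n]}W^*_{i0}x_i\Big),$$
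where $W^*_{ij}=W^*_{ji}$ and $W^*_{ii}=0$ for $i,j\in[n]$. Its edge set is $\mathcal E$, and $\mathrm{Ne}_r$ is the neighborhood of $r$.

**Assumption 1 (Width).** For each $r$, $\sum_{j=0}^n|W^*_{rj}|\le\lambda$.

**Assumption 2 (Minimum weight).** Every edge has $|W^*_{ij}|\ge\beta$, where $0<\beta\le\lambda$.

Let $d$ be a bound on the degrees with $1\le d\le\lambda/\beta$. The choice $d=\lfloor\lambda/\beta\rfloor$ is always valid.

**Assumption 3 (Byzantine variables).** An adversary sees $m$ i.i.d. samples from $\mathbb P$. It chooses $\mathcal B\subseteq[n]$ with $|\mathcal B|\le k$ and fills those columns with arbitrary signs. It may also flip an $\varepsilon$ fraction of each column in $\mathcal H=[n]\setminus\mathcal B$. The learner sees only the resulting rows $y^{(1)},\dots,y^{(m)}$.

We call the nodes of $\mathcal H$ honest, and take $\varepsilon=0$ unless stated otherwise. The minimax risk is
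$$\mathfrak R=\inf_{\hat{\mathcal E}}\ \sup\ \mathbb E\,|\hat{\mathcal E}\triangle\mathcal E|,$$
with the supremum over all models and adversaries satisfying Assumptions 1–3.

The conditional mean of $x_r$ given the other variables is $\tanh\langle W_r^*,x\rangle$. This suggests the logistic loss
$$\ell_r(w;y)=\log\cosh\langle w,y\rangle-y_r\langle w,y\rangle,\qquad L_r(w)=\frac1m\sum_{s=1}^m\ell_r(w;y^{(s)}).$$
The baseline of Wu et al. (2019) minimizes $L_r$ over $\|w\|_1\le\lambda$ and keeps the weights of magnitude at least $\beta/2$.

**Proposition 4 (Failure of the baseline).** Let $\lambda\ge1/2$, let $\beta$ be small enough, and let $n\ge k/\beta$. There is an adversary against which the baseline, run on the population loss of the empty graph, returns $\Omega(k\beta^{-2})$ edges between honest nodes.

## 3 Method

We first relate our regularizer to DRO, then give the efficient estimator, and finally sharpen the rate below width one. Complete proofs are in Appendix B.

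### 3.1 Basic Formulation

Let $\tilde{\mathbb P}_m$ be the empirical law of the observed rows.

**Proposition 5 (Regularization bounds).**

(a) If $\mathbb Q$ is within 1-Wasserstein distance $\rho$ of $\tilde{\mathbb P}_m$ for the Hamming cost, then
$$\mathbb E_{\mathbb Q}\sum_r\ell_r(W_r;y)\le\sum_rL_r(W_r)+\rho\Big(2\max_r\|W_r\|_1+4\max_{j\in[n]}\sum_r|W_{rj}|\Big).$$

(b) If some coupling of $\mathbb Q$ and $\tilde{\mathbb P}_m$ fixes coordinate $r$ and changes each other coordinate $j$ with probability at most $p_j/4$, then
$$\mathbb E_{\mathbb Q}\,\ell_r(w;y)\le L_r(w)+\sum_{j\in[n]}p_j|w_j|.$$

Byzantine variables move the empirical law by at most $k$ in this distance. Part (a) therefore singles out the *load* $\sum_r|W_{rj}|$ of a variable. True loads are at most $\lambda$ by symmetry, but separate regressions do not control them. Attaching a multiplier $p_j$ to the load of $j$ produces the penalty in part (b). Thus $p_j$ is both an ambiguity radius for variable $j$ and a price for using it.

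### 3.2 Wasserstein DRO with Adaptive Radii

Put $\eta=\beta\sqrt d$. The small constants $\mu,\kappa,\nu,\gamma$ and the large constants $K$, $M=K\lambda$ and $T$ are listed in Appendix A. In this subsection we assume $\lambda\ge1$, enlarging $\lambda$ if necessary.

Given prices $p\in\mathbb R_+^n$, node $r$ solves the convex program
$$
\begin{aligned}
\min_w\quad& L_r(w)+\sum_{j\in[n]}(\mu+p_j)|w_j|\\
\text{s.t.}\quad&\|w\|_1\le2\lambda,\qquad\sum_{j\in[n]}p_j|w_j|\le\eta^2,\qquad w_j=0\ \text{ whenever }p_j>\eta.
\end{aligned}\tag{1}
$$
The budget $\eta^2$ stops a badly misled node from driving up the prices of honest variables. The cutoff $\eta$ stops a Byzantine variable from exhausting the budgets of many nodes.

Let $a$ be a feasible point whose objective is within $\mu^2$ of the optimum. Node $r$ makes two reports.

- **A neighborhood.** It reports $S_r=\{j\in[n]:|a_j|\ge\beta/2\}$ if this set has at most $2d$ elements, and $S_r=\emptyset$ otherwise.
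- **Its loads.** Call $j\in[n]$ *small* if $|a_j|<\beta/2$. If the small coordinates have total magnitude at most $\kappa$, the node *trims*: it sets $b_{rj}=0$ for small $j$ and $b_{rj}=|a_j|$ for the rest. Otherwise it sets $b_{rj}=|a_j|$ for all $j\in[n]$.

Trimming keeps sampling noise from accumulating over the $n$ nodes. Prices start at zero and are updated for $T$ rounds by
$$p_j^{t+1}=\big(p_j^t+\gamma(g_j^t-M)\big)_+,\qquad g_j^t=\sum_{r\in[n]}b^t_{rj}.\tag{2}$$
The estimated graph is a majority vote over the rounds.

The analysis rests on three lemmas. Let $\bar{\mathbb E}$ denote the average over the observed rows with the columns in $\mathcal B$ restored to their clean values. Let $e_r(x)=x_r-\tanh\langle W_r^*,x\rangle$.

**Lemma 6.** Suppose $m\ge72\nu^{-2}\log(4n^2/\delta)$ and $\varepsilon\le\nu/(24\lambda)$. With probability at least $1-\delta$, the following hold for every action of the adversary:

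(i) $|\bar{\mathbb E}[e_r(x)x_j]|\le\nu$ for all $r\in[n]$ and $j\in\{0,\dots,n\}\setminus\{r\}$;

(ii) $\bar{\mathbb E}(v_0+\langle v,x\rangle)^2\ge e^{-5\lambda}\|v\|_2^2-\nu\|v\|_1^2$ for all $v_0\in\mathbb R$ and $v\in\mathbb R^n$.

The next lemma is the main step. It bounds a node's mistakes and its spending together, with no additive sampling term.

**Lemma 7.** On the event of Lemma 6, for every $p\in\mathbb R_+^n$ and every $r\in\mathcal H$,
$$\beta^2|S_r\triangle\mathrm{Ne}_r|+\sum_{j\in\mathcal H}p_jb_{rj}\le KQ_r,$$
where
$$Q_r=\sum_{j\in\mathcal H}p_j|W^*_{rj}|+\eta\sum_{j\in\mathcal B}\big(|W^*_{rj}|+b_{rj}\big).$$

Write $\operatorname{avg}$ for the average over rounds $t\in[T]$.

**Lemma 8.** For every $j\in[n]$, $\operatorname{avg}g_j^t\le2M$ and $\operatorname{avg}p_j^t(M-g_j^t)\le\beta^2/(4n)$.

**Theorem 9.** There is an absolute constant $C$ with the following property. Under Assumptions 1–3 with $\lambda\ge1$, suppose
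$$m\ge e^{C\lambda}\frac{d^2}{\beta^2}\log\frac n\delta\qquad\text{and}\qquad\varepsilon\le e^{-C\lambda}\frac\beta d.$$
Then, with probability at least $1-\delta$, Algorithm 1 returns a graph with
$$|\hat{\mathcal E}\triangle\mathcal E|\le e^{C\lambda}\,\frac{k\sqrt d}{\beta}.$$
The algorithm does not use $k$ and runs in time polynomial in $n$, $m$, $1/\beta$ and $e^\lambda$.

*Proof sketch.* Sum Lemma 7 over honest nodes and average over rounds. By Lemma 8, the spending on honest variables is essentially at least $M$ times their total price. The true weights cost at most $\lambda$ times that price. Since $M=K\lambda$, the two terms cancel. What remains is $\eta$ times the load on $\mathcal B$, which is $O(k)$. ∎

Since $d\le\lambda/\beta$, the error is $O_\lambda(k\beta^{-3/2})$, independently of $n$. For $k=0$ the recovery is exact. The theorem also covers an adversary that flips $\rho m$ entries anywhere, since at most $\rho/\varepsilon$ columns can have more than an $\varepsilon$ fraction flipped. For fixed $\lambda$ and $\beta$, the error is thus $O(\rho)$ even when the Wasserstein radius $\rho$ is proportional to $n$.

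### 3.3 Minimum Distance Estimation below Width One

For $\lambda<1$, correlations are summable and a better rate is possible. Consider the test functions
$$F(x)=\mathbf 1\{x_i=s,\ x_j=t\}\,e^{-\langle w,x\rangle},\qquad i\ne j,\quad s,t\in\{\pm1\},\quad w\in\mathbb R^n,\ \|w\|_1\le2.$$
Say that $F$ *avoids* $U$ if $i,j\notin U$ and $w_U=0$.

The estimator searches over models $\mathbb P'$ satisfying Assumptions 1–2 and sets $\mathcal B'\subseteq[n]$ such that
$$|\mathbb E_{\tilde{\mathbb P}_m}F-\mathbb E_{\mathbb P'}F|\le\beta/2100\quad\text{for every }F\text{ avoiding }\mathcal B'.\tag{3}$$
It picks a pair with $|\mathcal B'|$ smallest and returns the graph of $\mathbb P'$.

To compare $\mathbb P$ with a candidate $\mathbb P'$ with weights $W'$, we screen one endpoint of a pair with each model. Fix $U\subseteq[n]$. For $i<j$ outside $U$, let $R=[n]\setminus(U\cup\{i,j\})$ and define
$$F_{st}=\mathbf 1\{x_i=s,x_j=t\}\,e^{-s\langle W^*_{iR},x_R\rangle-t\langle W'_{jR},x_R\rangle},\qquad\theta_{ij}(\mathbb Q)=\frac14\sum_{s,t}st\log\mathbb E_{\mathbb Q}F_{st}.$$

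**Lemma 10.** If both models have width at most $\lambda<1$, then
$$\sum_{i<j,\ i,j\notin U}\Big(|\theta_{ij}(\mathbb P)-W^*_{ij}|+|\theta_{ij}(\mathbb P')-W'_{ij}|\Big)\le\frac{4|U|}{1-\lambda}.$$

**Theorem 11.** Let $\lambda<1$ and $m\ge C\beta^{-2}\log(n/\delta)$ for a large absolute constant $C$. Under Assumptions 1–3, with probability at least $1-\delta$, the estimator (3) satisfies
$$|\hat{\mathcal E}\triangle\mathcal E|\le\frac{20k}{(1-\lambda)\beta}.$$

This is a statistical guarantee. We do not claim that (3) can be solved in polynomial time.

## 4 Lower Bounds

Above width one, about $\beta^{-1/2}$ variables can align and act as one strong spin. Such a spin induces couplings of order $\beta$ among about $\beta^{-1}$ honest nodes, which suggests $\beta^{-3/2}$ errors per Byzantine variable. A single block also leaves detectable higher-order interactions. We cancel them by using several blocks with the following strengths.

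**Lemma 12.** For every $J\ge1$ there are $\alpha_1,\dots,\alpha_J,\alpha'_1,\dots,\alpha'_J\in[1/(4J^2),1]$ with
$$\sum_l\alpha_l-\sum_l\alpha'_l=\frac1{5J^2},\qquad\sum_l\alpha_l^j=\sum_l(\alpha'_l)^j\quad(2\le j\le J).$$

**Theorem 13.**

(a) If $n\ge k(1+\lambda/\beta)$, then $\mathfrak R\ge\lfloor k/2\rfloor\lfloor\lambda/\beta\rfloor$.

(b) For every $\lambda>1$ there are $c,C>0$ with the following property. If $\beta\log^4(10m)\le c$, $k\ge C\beta^{-1/2}\log(10m)$ and $n\ge2k\beta^{-1/2}$, then
$$\mathfrak R\ge\frac{c\,k\beta^{-3/2}}{\log^7(10m)}.$$
This holds even if $\mathcal B$ is revealed and only pairs of honest nodes are counted.

**Corollary 14 (Phase transition).** Fix $\lambda\ne1$. There are $c,C>0$, depending only on $\lambda$, such that whenever
$$m\ge C\beta^{-4}\log n,\qquad\beta\log^4(10m)\le c,\qquad k\ge C\beta^{-1/2}\log(10m),\qquad n\ge Ck/\beta,$$
we have
$$\frac{ck}\beta\le\mathfrak R\le\frac{Ck}\beta\quad(\lambda<1),\qquad\qquad\frac{ck}{\beta^{3/2}\log^7(10m)}\le\mathfrak R\le\frac{Ck}{\beta^{3/2}}\quad(\lambda>1).$$

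*Proof.* Combine Theorem 13 with Theorems 9 and 11 at $\delta=n^{-2}$. The failure event adds at most one to the expected error. ∎

For $\lambda>1$, Algorithm 1 is therefore minimax optimal up to logarithmic factors. Up to the same factors, unknown variables that lie adaptively cost no more than known variables that stay silent.

## 5 Discussion and Conclusion

We have shown that each Byzantine variable costs about $\beta^{-1}$ edges below the Dobrushin threshold and about $\beta^{-3/2}$ edges above it. The second rate is attained efficiently by letting the regressions set one another's ambiguity radii.

Several questions remain. We do not know the rate at $\lambda=1$, the exact logarithmic factor, or the rate when $m$ is exponential in $1/\beta$. We have not optimized the factor $e^{C\lambda}$ or the running time. It is also open whether the rate $k/\beta$ can be attained in polynomial time for every $\lambda<1$.

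## A Algorithms

For $\lambda\ge1$, set
$$\sigma=\frac{e^{-9\lambda}}8,\qquad\kappa=\frac{\sigma\beta}8,\qquad\mu=\frac{\sigma\kappa}{12d},\qquad\nu=\frac\mu{6\lambda},\qquad\eta=\beta\sqrt d,$$
$$K=\frac{18}{\sigma^2},\qquad M=K\lambda,\qquad G=2\lambda n+M,\qquad\gamma=\frac{\beta^2}{2nG^2},\qquad T=\lceil1/\gamma\rceil.$$
We will use the consequences
$$\beta\le\eta\le\lambda,\qquad\kappa\le\eta/2,\qquad3d\mu^2\le\kappa^2/4,\qquad3d\mu^2/\sigma=\mu\kappa/4.\tag{4}$$

**Algorithm 1 (Node-wise regression with adaptive radii).**

1. Set $p^1=0$.
2. For $t=1,\dots,T$: solve (1) at prices $p^t$ for every $r$, to accuracy $\mu^2$. Form $S_r^t$ and $b_r^t$, and update the prices by (2).
3. Output $\{r,j\}$ if $j\in S_r^t$ in more than $T/2$ rounds and $r\in S_j^t$ in more than $T/2$ rounds.

## B Technical Proofs

### Proof of Proposition 4

Let all spins be independent and uniform, and put $D=\lfloor1/(3\beta)\rfloor$. Give each Byzantine node its own group of $D$ honest nodes. Independently across groups, it reports a sign $z$ whose conditional mean is half the sign of the group sum.

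Fix a node $r$ in a group, and let $s$ be $D^{-1/2}$ times the sum of the other spins of that group. The observed law has full support, so the population loss has a unique unconstrained minimizer. By permutation and sign symmetry, this minimizer has the form $\langle w,y\rangle=(uz+vs)/\sqrt D$.

As $D\to\infty$, both $\sqrt D\,\mathbb E[x_rz]$ and $\mathbb E[zs]$ tend to $c_0=(2\pi)^{-1/2}$. Since $\log\cosh t=t^2/2+O(t^4)$, the loss multiplied by $D$ converges pointwise to
$$\tfrac12(u^2+2c_0uv+v^2)-c_0u.$$
The functions are convex and the limit is a positive definite quadratic, so the minimizers converge. In particular $u$ stays bounded and $v\to-1/(2\pi-1)\approx-0.189$.

For small $\beta$ the minimizer thus has $\|w\|_1<1/2$ and is feasible. Every other node of the group receives weight of magnitude $|v|/D>\beta/2$. This gives $k\binom D2$ false edges. ∎

### Proof of Proposition 5

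The map $t\mapsto\log\cosh t-y_rt$ is 2-Lipschitz. Flipping $y_j$ therefore changes $\ell_r(w;y)$ by at most $4|w_j|$ for $j\ne r$. Flipping $y_r$ changes it by at most $2\|w\|_1$. Flip coordinates one at a time and integrate over the coupling. ∎

### Proof of Lemma 6

We begin with the population. Put $t_i=\tanh\langle W_i^*,x\rangle$. The residual $e_i$ has mean zero given the other spins. Hence $\mathbb E[e_ix_j]=0$ for $j\ne i$, and
$$\mathbb E[e_ix_i]=\mathbb Ee_i^2=\mathbb E(1-t_i^2)\in[e^{-2\lambda},1].$$
For $j\ne i$, write $t_j=f+x_ig$, where $f$ and $g$ do not depend on $x_i$ and $|g|\le|W^*_{ij}|$. Then $|\mathbb E[e_ie_j]|=|\mathbb E[(1-t_i^2)g]|\le|W^*_{ij}|$. It follows that
$$\mathbb E\langle v,e\rangle^2\le(1+\lambda)\|v\|_2^2,\qquad\operatorname{Cov}(\langle v,x\rangle,\langle v,e\rangle)\ge e^{-2\lambda}\|v\|_2^2.$$
By Cauchy–Schwarz, $\operatorname{Var}\langle v,x\rangle\ge e^{-5\lambda}\|v\|_2^2$.

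On the clean sample, require every average of $e_rx_j$ with $j\ne r$ to be within $\nu/2$ of zero. Also require every first and second moment to be within $\nu/6$ of its mean. These are at most $2n^2$ conditions. By Hoeffding's inequality, each fails with probability at most $2e^{-m\nu^2/72}$.

Flipping an $\varepsilon$ fraction of each column changes an average of $e_rx_j$ by at most $(6+2\lambda)\varepsilon\le\nu/2$. This proves (i). It changes each moment by at most $4\varepsilon\le\nu/6$, so every covariance under $\bar{\mathbb E}$ is within $\nu$ of its population value. A second moment is at least the variance, which proves (ii). ∎

### Proof of Lemma 7

Write $Q=Q_r$ and $b_j=b_{rj}$. We always have $|S_r\triangle\mathrm{Ne}_r|\le3d$ and $\sum_jp_jb_j\le\eta^2$, so the left side is at most $4\eta^2$. This settles the case $Q\ge\eta^2/2$. From now on assume $Q<\eta^2/2$, so that $(Q/\eta)^2\le Q/2$.

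**(i) A feasible competitor.** Let $A=\{j\in\mathcal H\setminus\{r\}:p_j\le\eta\}$. Define $a^\circ$ to equal $W_r^*$ on $A\cup\{0\}$, to equal $a$ on $\mathcal B$, and to vanish elsewhere. Put
$$\omega=\|a_{\mathcal B}\|_1+\sum_{j\in[n]\setminus A}|W^*_{rj}|.$$
Every honest $j\ne r$ outside $A$ has $p_j>\eta$. Therefore
$$\omega\le Q/\eta+\kappa\,\mathbf 1\{r\text{ trims}\}\le\eta.\tag{5}$$
Thus $\|a^\circ\|_1\le\lambda+\eta\le2\lambda$. Since $a_j=0$ when $p_j>\eta$, the same is true of $a^\circ$, and $\sum_jp_j|a_j^\circ|\le Q+\eta\kappa\le\eta^2$. So $a^\circ$ is feasible for (1).

**(ii) The basic inequality.** Write $a-a^\circ=(v_0,v)$. The vector $v$ is supported on $A$ and satisfies $\|v\|_1\le3\lambda$. Put $u^2=\bar{\mathbb E}(v_0+\langle v,x\rangle)^2$, and note that $|v_0|\le u+\|v\|_1$.

An observed row $y$ and its restored version $x$ agree on $\mathcal H$, and $|\langle a^\circ,y\rangle-\langle W_r^*,x\rangle|\le\omega$. Since $\tanh$ is 1-Lipschitz, Lemma 6(i) gives
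$$\langle\nabla L_r(a^\circ),a-a^\circ\rangle\ge-\omega u-\nu(|v_0|+\|v\|_1)\ge-(\omega+\nu)u-2\nu\|v\|_1.$$
The second derivative of $\log\cosh$ is at least $e^{-4\lambda}$ on $[-2\lambda,2\lambda]$. Using Lemma 6(ii) in the last step,
$$
\begin{aligned}
L_r(a)-L_r(a^\circ)&\ge\tfrac12e^{-4\lambda}u^2-(\omega+\nu)u-2\nu\|v\|_1\\
&\ge\tfrac14e^{-4\lambda}u^2-e^{4\lambda}(\omega+\nu)^2-2\nu\|v\|_1\\
&\ge2\sigma\|v\|_2^2-\tfrac\mu2\|v\|_1-(\omega^2+\nu^2)/\sigma.
\end{aligned}
$$

Next compare the penalties of $a$ and $a^\circ$. Their contributions from $\mathcal B$ cancel. Since $a^\circ_A$ has at most $d$ nonzero entries, the difference of the $\mu$-penalties is at least
$$\mu\|v\|_1-2\mu\sqrt d\,\|v\|_2\ge\mu\|v\|_1-\sigma\|v\|_2^2-d\mu^2/\sigma.$$
The difference of the price terms is at least $\pi-Q$, where $\pi=\sum_{j\in\mathcal H}p_j|a_j|$. The objective at $a$ exceeds that at $a^\circ$ by at most $\mu^2$. Hence
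$$\sigma\|v\|_2^2+\tfrac\mu2\|v\|_1+\pi\le Q+\frac{\omega^2+3d\mu^2}\sigma.\tag{6}$$

**(iii) Counting mistakes.** Let $\hat S=\{j\in[n]:|a_j|\ge\beta/2\}$. If $|\hat S|>2d$, replacing it by $\emptyset$ only reduces the number of mistakes. Consider $j\in\hat S\triangle\mathrm{Ne}_r$.

- If $j\in A$, then $|v_j|\ge\beta/2$.
- If $j\in\mathcal H\setminus A$, then $a_j=0$, so $j\in\mathrm{Ne}_r$ and $j$ contributes at least $\eta\beta$ to $Q$.
- If $j\in\mathcal B$, then $|W^*_{rj}|+b_j\ge\beta/2$, so $j$ contributes at least $\eta\beta/2$ to $Q$.

As $\eta\ge\beta$, we obtain
$$\beta^2|S_r\triangle\mathrm{Ne}_r|\le\beta^2\,|\{j:|v_j|\ge\beta/2\}|+2Q\le4\|v\|_2^2+2Q.\tag{7}$$

**(iv) Removing the sampling term.** Suppose first that $r$ trims and $\|v\|_\infty<\beta/2$. An honest $j$ with $b_j>0$ is then a true neighbor, and $b_j\le2|W^*_{rj}|$. With the first inequality in (7), the left side of the lemma is at most $4Q$.

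In each remaining case we show that
$$\tfrac\sigma2\|v\|_2^2+\pi\le2Q/\sigma.\tag{8}$$

- *The node trims and $\|v\|_\infty\ge\beta/2$.* By (5), $\omega^2\le Q+2\kappa^2$. Also $(2\kappa^2+3d\mu^2)/\sigma\le3\sigma\beta^2/64\le\frac\sigma2\|v\|_2^2$. So (6) gives (8).
- *The node does not trim and $\|a_{\mathcal B}\|_1\ge\kappa/2$.* By (4) and (5), $3d\mu^2\le\kappa^2/4\le\omega^2\le Q/2$. So (6) gives (8).
- *The node does not trim and $\|a_{\mathcal B}\|_1<\kappa/2$.* The small coordinates in $A$ then have total magnitude above $\kappa/2$. Each has $|v_j|\ge|a_j|$, because $W^*_{rj}$ is either zero or at least $\beta$ in magnitude. By (4), $\frac\mu2\|v\|_1\ge\mu\kappa/4=3d\mu^2/\sigma$. Since $\omega^2\le Q/2$, (6) again gives (8).

Finally $b_j\le|a_j|$, so (7) and (8) bound the left side of the lemma by $16Q/\sigma^2+2Q\le KQ$. ∎

### Proof of Lemma 8

We have $0\le g_j^t\le2\lambda n$, so $|g_j^t-M|\le G$. If $p_j^t>\eta$, then $g_j^t=0$ and the price falls. By induction, $p_j^t\le\eta+\gamma G\le2\lambda$.

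Summing $p_j^{t+1}\ge p_j^t+\gamma(g_j^t-M)$ over $t$ gives $\operatorname{avg}g_j^t\le M+2\lambda/(\gamma T)\le2M$.

Summing $(p_j^{t+1})^2\le(p_j^t)^2+2\gamma p_j^t(g_j^t-M)+\gamma^2G^2$ and using $p_j^1=0$ gives $\operatorname{avg}p_j^t(M-g_j^t)\le\gamma G^2/2=\beta^2/(4n)$. ∎

### Proof of Theorem 9

We have $\nu=\sigma^2\beta/(576\lambda d)$, so for $C$ large the hypotheses imply those of Lemma 6. Work on its event. Lemma 7 holds for all price vectors at once, so it applies in every round. Define
$$\mathrm{Err}=\operatorname{avg}\sum_{r\in\mathcal H}|S_r^t\triangle\mathrm{Ne}_r|,\qquad P=\operatorname{avg}\sum_{j\in\mathcal H}p_j^t,\qquad Z=\operatorname{avg}\sum_{r,j\in\mathcal H}p_j^tb_{rj}^t.$$
By symmetry, $\sum_r|W^*_{rj}|\le\lambda$ for each $j\in[n]$. Lemma 7 and the first part of Lemma 8 give
$$\beta^2\,\mathrm{Err}+Z\le K\lambda P+K\eta k(\lambda+2M).$$
The regressions at Byzantine nodes spend at most $k\eta^2$ in each round. So the second part of Lemma 8 gives
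$$Z\ge\operatorname{avg}\sum_{j\in\mathcal H}p_j^tg_j^t-k\eta^2\ge MP-\beta^2/4-k\eta^2.$$
Since $M=K\lambda$, the terms in $P$ cancel, and
$$\mathrm{Err}\le3K^2\lambda k\sqrt d/\beta+kd+1/4.$$

Each Byzantine node makes at most $3d$ mistakes per round. For every wrong pair in the output, one of its endpoints is wrong about it in at least half of the rounds. Therefore
$$|\hat{\mathcal E}\triangle\mathcal E|\le2(\mathrm{Err}+3dk)\le6K^2\lambda k\sqrt d/\beta+8dk+1/2.$$
For $k=0$ the left side is an integer below one, so it is zero. For $k\ge1$, the bound $d\le\lambda/\beta$ shows that it is at most $7K^2\lambda k\sqrt d/\beta$.

The algorithm solves $nT$ convex programs over explicit polytopes to accuracy $\mu^2$. Both $T$ and $1/\mu$ are polynomial in the stated parameters. ∎

### Proof of Lemma 10

We use the covariance estimate of Föllmer (1982) in the following form. Consider an Ising model with arbitrary fields whose absolute couplings are bounded entrywise by a symmetric matrix $A$ with row sums below one. Then $|\operatorname{Cov}(x_a,x_c)|\le[(I-A)^{-1}]_{ac}$. Take $A=(|W^*_{ac}|)_{a,c\in[n]}$ and $\Gamma=(I-A)^{-1}$. The row sums of $\Gamma$ are at most $1/(1-\lambda)$.

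Fix $i<j$ outside $U$. Let $\mathbb E_0$ refer to the true model with nodes $i$ and $j$ deleted. Put
$$f=\sum_{a\in U}W^*_{ia}x_a,\qquad g=\sum_{c\in[n]\setminus\{i,j\}}W^*_{jc}x_c-\sum_{c\in R}W'_{jc}x_c,\qquad\Psi(s,t)=\log\mathbb E_0e^{sf+tg}.$$
Substituting the Ising density gives
$$\log\mathbb E_{\mathbb P}F_{st}=\text{const}+W^*_{ij}st+W^*_{i0}s+W^*_{j0}t+\Psi(s,t).$$
Consequently
$$\theta_{ij}(\mathbb P)-W^*_{ij}=\frac14\int_{-1}^1\!\int_{-1}^1\partial_s\partial_t\Psi\,ds\,dt.$$
The integrand is the covariance of $f$ and $g$ under the law tilted by $e^{sf+tg}$. This tilt is linear, so it changes only the fields. The covariance estimate yields
$$|\theta_{ij}(\mathbb P)-W^*_{ij}|\le\sum_{a\in U}\sum_{c\in[n]}|W^*_{ia}|\,\Gamma_{ac}\,\big(|W^*_{cj}|+|W'_{cj}|\big).$$
The sum over $i,j$ is at most $2\lambda^2|U|/(1-\lambda)$. Exchanging the two models and the roles of $i$ and $j$ gives the same bound for $\mathbb P'$. ∎

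### Proof of Theorem 11

Fix $i,j,s,t$. The exponential is bounded and Lipschitz on $[-2,2]$. Symmetrization, contraction and the Rademacher bound for the $\ell_1$ ball show that, on the clean sample, the expected supremum over $w$ of the deviation of $F$ is $O(\sqrt{\log n/m})$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ all test functions deviate by at most $\beta/2100$.

On this event $(\mathbb P,\mathcal B)$ satisfies (3), so the selected pair has $|\mathcal B'|\le k$. Put $U=\mathcal B\cup\mathcal B'$. Each $F_{st}$ avoids $U$, so its means under $\mathbb P$ and $\mathbb P'$ differ by at most $2\beta/2100$. Both means are at least $e^{-2}(1+e^2)^{-2}\ge1/521$. Hence $|\theta_{ij}(\mathbb P)-\theta_{ij}(\mathbb P')|\le\beta/2$.

A wrong pair outside $U$ has $|W^*_{ij}-W'_{ij}|\ge\beta$, so it contributes at least $\beta/2$ to the sum in Lemma 10. There are at most $16k/((1-\lambda)\beta)$ such pairs. Both graphs have degree at most $1/\beta$, so at most $4k/\beta$ wrong pairs meet $U$. ∎

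### Proof of Lemma 12

Let $q$ be the monic Chebyshev polynomial of degree $J$ on $[0,1]$, with roots $\alpha'_l$. It attains its supremum norm $\|q\|$ with alternating signs at $J+1$ points, one of which is $0$. Put $h=1/(5J^2)$. Let $\tilde q$ be the polynomial part of the Laurent series of $q(x)e^{-h/x}$. It is monic of degree $J$.

By Taylor's theorem, the polynomial part of $q(x)/x^r$, evaluated at $x\in[0,1]$, equals $q^{(r)}(\xi)/r!$ for some $\xi\in[0,1]$. Markov's inequality for polynomials gives $\|q^{(r)}\|\le(2J^2)^r\|q\|$. Therefore
$$\|\tilde q-q\|\le(e^{2hJ^2}-1)\|q\|=(e^{2/5}-1)\|q\|<\|q\|/2.$$
So $\tilde q$ alternates in sign at the same points and has $J$ roots $\alpha_l\in(0,1)$. At any root of $q$ or $\tilde q$ we have $|q|<\|q\|/2$. Since $|q(0)|=\|q\|$ and $\|q'\|\le2J^2\|q\|$, every such root is at least $1/(4J^2)$.

As $x\to\infty$, we have $\tilde q(x)/q(x)=e^{-h/x}(1+O(x^{-J-1}))$. Taking logarithms gives
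$$\sum_{j\ge1}\frac1{jx^j}\sum_l\big(\alpha_l^j-(\alpha'_l)^j\big)=\frac hx+O(x^{-J-1}).$$
Comparing coefficients proves the lemma. ∎

### Proof of Theorem 13

**(a)** Split the Byzantine nodes into $\lfloor k/2\rfloor$ pairs, and give each pair its own $\lfloor\lambda/\beta\rfloor$ honest leaves. In one model the leaves are joined with weight $\beta$ to the first member of their pair. In the other they are joined to the second. If all Byzantine nodes report $+1$, the observed laws coincide. The two graphs are at distance $2\lfloor k/2\rfloor\lfloor\lambda/\beta\rfloor$, and the triangle inequality gives the claim.

**(b)** We build a gadget with two nearly indistinguishable versions and then take independent copies. All fields are zero.

**(i) An aligned block.** Put $\zeta=(1+\lambda)/2>1$. A block is a clique of $N$ spins with weights $\zeta/N$. Let $Y\in[-1,1]$ be its average spin in isolation, and let $\chi=\mathbb EY^2$.

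The function $\Lambda(\zeta)=\log\mathbb E_{\rm unif}e^{\zeta NY^2/2}$ is convex and vanishes at zero. So $\Lambda(\zeta)\le\zeta\Lambda'(\zeta)=\zeta N\chi/2$. The Gibbs variational principle, applied to independent spins of mean $t$, gives $\Lambda(\zeta)\ge N(\zeta t^2/2-I(t))$. Here $I(t)=t^2/2+O(t^4)$ is the relative entropy of one such spin. Taking $t$ small shows that $\chi\ge\chi_0$ for all $N$, where $\chi_0>0$ depends only on $\lambda$. Decrease $\chi_0$ so that $\chi_0\le\min(1,\lambda-\zeta)$.

Let $f(z)=\log\mathbb Ee^{zY}$. For real $z$ we have $0\le f(z)\le z^2/2$. Since $Y$ is symmetric, $|\mathbb Ee^{zY}-1|\le\cosh1-1<0.55$ for complex $|z|\le1$. Thus $f$ is analytic and $|f|\le1$ on the unit disc. By Cauchy's estimate,
$$f(z)=\sum_{j\ge1}f_jz^{2j},\qquad f_1=\chi/2,\qquad|f_j|\le1.$$

**(ii) The gadget.** Put $J=\lceil2\log(10m)\rceil$. For $c$ small we have $J^4\beta\le\chi_0/512$. Set
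$$N=\Big\lceil\sqrt{2/(\chi_0\beta)}\Big\rceil,\qquad w=2J\beta,\qquad D=\Big\lfloor\frac1{8JN^2w^2}\Big\rfloor,\qquad\vartheta=\frac{\chi N^2w^2}{5J^2}.$$
Then $2/(\chi_0\beta)\le N^2\le8/(\chi_0\beta)$. It follows that $D\ge2$ and
$$\frac{\chi_0}{512J^3\beta}\le D\le\frac{\chi_0}{64J^3\beta}.$$

A gadget has $D$ honest spins and $J$ blocks of Byzantine spins. Take $\alpha_l,\alpha'_l$ from Lemma 12.

- In version 0, each spin of block $l$ is joined to each honest spin with weight $w\sqrt{\alpha_l}$. No two honest spins are adjacent.
- In version 1, these weights are $w\sqrt{\alpha'_l}$, and the honest spins form a clique with weights $\vartheta$.

Every weight is at least $\beta$, because $w/(2J)=\beta$, $\vartheta\ge8\beta/5$ and $N\beta\le1$. A Byzantine node has width at most $\zeta+Dw\le\zeta+\chi_0\le\lambda$. An honest node has width at most $JNw+D\vartheta\le1/4+1/40$. Both versions therefore satisfy Assumptions 1–2.

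**(iii) The honest marginals are close.** Let $s$ be the sum of the honest spins and put $z=Nws$. Summing out the blocks, the honest marginal of version $i$ has density proportional to $e^{V_i}$ with respect to the uniform law, where
$$V_0=\sum_lf(\sqrt{\alpha_l}\,z),\qquad V_1=\sum_lf\big(\sqrt{\alpha'_l}\,z\big)+\frac{\chi z^2}{10J^2}.$$
By Lemma 12, their expansions agree through order $z^{2J}$. On the event $|z|\le1/2$,
$$|V_0-V_1|\le J\sum_{j>J}4^{-j}=J4^{-J}/3.$$
Conditioned on this event, the two marginals are thus within $2J4^{-J}/3\le e^{-J/2}$ in total variation.

For the complementary event, note that $0\le V_i\le Jz^2\le s^2/(8D)$. Under the uniform law, $s$ is sub-Gaussian with variance proxy $D$. Hence $\mathbb E_{\rm unif}e^{s^2/(4D)}\le\sqrt2$ and $\Pr_{\rm unif}(|z|>1/2)\le2e^{-J}$. The normalizing constants are at least one, so by Cauchy–Schwarz each version gives this event probability at most $2e^{-J/2}$.

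The two honest marginals are therefore within $5e^{-J/2}\le1/(2m)$ in total variation. Their $m$-fold products are within $1/2$.

**(iv) Many gadgets.** For $C$ large we have $k\ge JN$. Take $g=\lfloor k/(JN)\rfloor$ disjoint gadgets and leave all other nodes isolated. The gadgets use at most $k+gD\le2k\beta^{-1/2}\le n$ nodes. Choose their versions independently and uniformly, and let every Byzantine node report $+1$.

Deciding whether two honest nodes of a gadget are adjacent amounts to testing its version. By step (iii), any such test errs with probability at least $1/4$. Summing over pairs,
$$\mathfrak R\ge\frac g4\binom D2\ge\frac{kD^2}{32JN}\ge\frac{c'\,k\beta^{-3/2}}{J^7}$$
for some $c'>0$ depending only on $\lambda$. The set $\mathcal B$ is fixed throughout, and only honest pairs were counted. ∎
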